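# Multiple-Source Single-Sink Minimum Connected Cut in Directed Planar Graphs in Pseudo-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for a minimum cut separating many sources from a single sink in a directed planar graph, subject to the source side being connected in the underlying undirected graph. We show that this problem is NP-hard when capacities are written in binary, and that for nonnegative integer capacities it can be solved in $n^{O(1)}(\mathrm{OPT}+1)^3$ time. This yields a fully polynomial approximation scheme. With two sinks that must remain connected to each other, the problem is NP-hard even in undirected planar graphs with unit capacities.

## 1 Introduction

Algorithms for planar cuts have long relied on the fact that a minimum $st$-cut can be taken to be a single cycle of the dual graph. With several sources this is no longer true. The multiple-source single-sink algorithm of Klein and Mozes [14] finds one saturated dual cycle after another, and it may finish with many cycles, each surrounding some of the sources. What is the cheapest *single* simple cycle that surrounds them all?

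Let $G$ be a directed planar graph with $n$ nodes, nonnegative integer capacities, a nonempty set $S$ of sources, and a sink $t\notin S$. Call a set $X$ of nodes *feasible* if it contains $S$, avoids $t$, and induces a connected subgraph when directions are ignored. The *minimum connected cut* problem is to find a feasible set whose outgoing arcs have minimum total capacity. We denote this minimum by $\mathrm{OPT}$.

For undirected planar graphs the problem is solvable in polynomial time [3]. For ordinary planar cuts, directions and additional sinks cost only logarithmic factors [5]. We show that for connected cuts each of them changes the complexity. Running times count arithmetic operations.

**Theorem 1.** *In a directed planar graph with nonnegative integer capacities, any number of sources and a single sink, a minimum connected cut can be found in $n^{O(1)}(\mathrm{OPT}+1)^3$ time. For $0<\varepsilon\le1$, a connected cut of capacity at most $(1+\varepsilon)\mathrm{OPT}$ can be found in $n^{O(1)}/\varepsilon^3$ time.*

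**Theorem 2.** *For every fixed $\varepsilon>0$, the same problem is NP-hard for capacities written in binary, even if the capacities in the two directions of each edge differ by a factor of at most $1+\varepsilon$.*

**Theorem 3.** *If there are two sinks, and they must lie in the same component of $G-X$, the problem is NP-hard even in undirected planar graphs with unit capacities.*

The main tool is a version of *right-shortness*, the invariant of Klein [13] that Klein and Mozes use to count pivots. An initial portion of the optimal cycle could wind among the sources in exponentially many ways. We prove that every way of winding that lies further to the right than the true one requires a strictly longer walk. Given its endpoints and its last edge, the true way is therefore determined by one integer between $0$ and $\mathrm{OPT}$. A dynamic program can store this integer in place of a subset of the sources.

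### 1.1 Applications

In seeded image segmentation the sources are pixels marked as foreground, and the sink is the border of the image. Asymmetric capacities express a preference such as a bright object on a dark background [6]. An ordinary minimum cut may return a separate region around each mark. When the capacities are polynomially bounded integers, Theorem 1 finds the best single region in polynomial time. The theorem covers boundary costs and marked pixels. It does not cover the additional pixel weights considered in [14].

### 1.2 Related Work

Duan and Xu [9] treated undirected planar graphs with two terminals on one side and one on the other. The closest earlier result is the $O(n^4)$ algorithm of Bezáková and Langley [3] for undirected planar graphs with one terminal on one side and arbitrarily many on the other. Theorem 2 shows that polynomial solvability does not survive even slight asymmetry, unless P = NP.

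With a set $T$ of sinks that must also stay connected, the undirected problem is called Two-Sets Cut-Uncut. It is NP-hard in planar graphs when both sets are large [12]. Bentert et al. [2] solve the unweighted planar case in randomized $2^{|S|+|T|}n^{O(1)}$ time. Theorem 3 shows that hardness begins at $|T|=2$. Duan [8] studies a different directed problem, in which a directed path between two sources must be preserved.

Biedl et al. [4] find a shortest weakly simple closed walk enclosing $k$ given faces of an undirected plane graph in $O(3^kn^3)$ time. We borrow their method of assembling a walk from triangles in a straight-line drawing and analyzing it by winding numbers. Their table ranges over all subsets of the $k$ faces. The new step here, Lemma 4, reduces the subsets needed for our problem to a pseudo-polynomial list. The left-to-right order on homotopy classes goes back to Nielsen and Thurston (see [15]). Encoding the classes by crossings with vertical rays is standard (see [7]).

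## 2 Preliminaries

We assume $G$ is connected, embedded, and has $O(n)$ edges. Each edge has two darts, $d$ and $\mathrm{rev}(d)$, each with its own capacity $c(\cdot)\ge0$. We write $\vec\delta(X)$ for the set of darts leaving $X$. A feasible set exists exactly when $S$ lies in one component of $G-t$, which we assume.

Nodes of $G$ are faces of the dual $G^*$. We identify each dart with the dual dart that has its primal tail on the left, and set $\mathrm{length}(d)=c(d)$. If $X$ and its complement are both connected, then $\vec\delta(X)$ is a simple directed cycle of $G^*$. For a path $P$, we write $P[x,y]$ for its subpath from $x$ to $y$.

Adding two parallel copies of each edge, with zero capacities, makes $G^*$ simple without changing the problem. Let $\nu=O(n)$ be the number of its nodes. Draw $G^*$ with straight segments and with $t$ as the unbounded face [10], and choose a point inside each source face. After a perturbation, no three nodes are collinear, and no two of the nodes and source points share a coordinate. Polynomially many bits suffice for all coordinates.

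### 2.1 Winding Numbers and Triangulated Walks

For a closed walk $W$ in $G^*$, let $\omega_W(v)$ be its winding number about the face $v$, counted counterclockwise. Define
$$Y_W=\{v:\omega_W(v)\ge1\}.$$

The *signature* $\mathrm{sig}(W)$ of any walk $W$ is the set of sources whose upward vertical rays it crosses an odd number of times. Under concatenation, signatures combine by symmetric difference, written $\oplus$. If $W$ is closed, then $s\in\mathrm{sig}(W)$ exactly when $\omega_W(s)$ is odd.

An $x$-to-$y$ walk is *triangulated* if it is one of the following:

- a single dart, which has no triangles;
- a triangulated $x$-to-$z$ walk followed by a triangulated $z$-to-$y$ walk, where $(x,z,y)$ is a counterclockwise triangle. Its triangles are this one and those of the two parts.

A *triangulated closed walk* is a triangulated $x$-to-$y$ walk with at least two darts, followed by the dart $yx$. The triangles may overlap, and their sides need not be edges. Every simple polygon has a triangulation by diagonals. Hence every simple counterclockwise cycle is a triangulated closed walk, with any choice of last dart.

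### 2.2 Words and Right-Shortness

Let $r$ be a node of $G^*$ lower than all source points. Let $G^*_r$ be the subgraph induced by $r$ and the nodes higher than $r$. Let $e$ be a dart of $G^*_r$ whose head in $G^*$ is $y\ne r$. We associate a surface $\Sigma$ with the pair $(r,e)$.

Take an axis-parallel rectangle $R$ that has $r$ in the middle of its bottom side and has the rest of $G^*_r$ and all source points in its interior. Remove a small open disc around each source point. Also remove a small open triangle with a corner at $y$, placed in the angle of the drawing immediately to the right of $e$, whose closure meets the drawing only at $y$. What remains is $\Sigma$. It contains $G^*_r$, and both $r$ and $y$ lie on its boundary.

From each hole draw a vertical *slit* up to the top of $R$. The holes are small enough that the slits can be chosen disjoint, avoiding all nodes and all other holes. Cutting $\Sigma$ along the slits gives a closed disc $\Pi$. Going counterclockwise around $\Pi$ from $r$, we meet the slits from right to left, and we meet the right bank of each slit before its left bank. The point $y$ lies between the two banks of the triangle's slit.

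Regard each bank as a letter, and the two banks of a slit as inverses. The *word* of a walk lists the banks through which it leaves $\Pi$. Its *reduced word* is obtained by repeatedly cancelling adjacent inverse letters. The reduced word $w$ determines the signature, which we also write $\mathrm{sig}(w)$.

The universal cover of $\Sigma$ has one copy $\Pi_w$ of $\Pi$ for each reduced word $w$. The copies are glued along banks in the pattern of a tree. Let $\tilde r$ be the copy of $r$ belonging to the empty word, and let $y_w$ be the copy of $y$ in $\Pi_w$. An $r$-to-$y$ walk has reduced word $w$ exactly when its lift from $\tilde r$ ends at $y_w$.

Let $w\neq w'$ be reduced words with longest common prefix $u$. After $u$, each word has a *continuation* on the boundary of $\Pi$: its next letter, or the point $y$ if the word ends. Go counterclockwise around $\Pi$, starting from $r$ if $u$ is empty and from the inverse of the last letter of $u$ otherwise. We say $w$ is *right of* $w'$ if its continuation is met first.

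This order has a geometric form. The copies in a finite subtree form a closed disc $\Delta$, whose boundary visits the branches at each copy in the order just described. Thus, if $\Delta$ contains $\tilde r$, $y_w$ and $y_{w'}$, then $w$ is right of $w'$ exactly when $y_w$ precedes $y_{w'}$ counterclockwise from $\tilde r$ on $\partial\Delta$.

**Definition 1.** Let $\mathrm{dist}(w)$ be the minimum length of an $r$-to-$y$ walk in $G^*_r$ with reduced word $w$, or $\infty$ if there is none. The word $w$ is *right-short* if $\mathrm{dist}(w)$ is finite and $\mathrm{dist}(w')>\mathrm{dist}(w)$ for every $w'$ right of $w$.

Distinct right-short words have distinct values of $\mathrm{dist}$. So at most $K+1$ of them have value at most $K$.

## 3 The Algorithm

The algorithm is given an integer $K\ge1$, intended as an upper bound on $\mathrm{OPT}$. It guesses the lowest node $r$ of the optimal cycle and builds a list $L$ of *labels*. A label $(y,A)$ proposes that the part of the cycle from $r$ to $y$ has signature $A$. The algorithm then finds a shortest triangulated closed walk that uses only these labels.

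The labels come from a procedure $\mathrm{Rightmost}(r,e,\theta)$, which returns a word or fails. It has the following guarantee: if $w$ is right-short, has $\mathrm{dist}(w)=\theta$, and has at most $\nu(|S|+1)$ letters, then the procedure returns $w$.

For labels $\alpha=(x,A)$ and $\beta=(y,B)$, set $M_1[\alpha,\beta]=\mathrm{length}(xy)$ if $xy$ is a dart and $B=A\oplus\mathrm{sig}(xy)$. Otherwise set it to $\infty$. For $k\ge2$, let
$$M_k[\alpha,\beta]=\min\,\bigl(M_i[\alpha,\gamma]+M_{k-i}[\gamma,\beta]\bigr). \tag{1}$$
The minimum ranges over $0<i<k$ and over $\gamma\in L$ such that the nodes of $\alpha,\gamma,\beta$ form a counterclockwise triangle.

**Algorithm 1.** Minimum connected cut $(G,S,t,c,K)$

```
1  for each node r of G* lower than all source points
2      L := {(r, ∅)}
3      for each dart e of G*_r with head y ≠ r, and each θ = 0,...,K
4          if Rightmost(r, e, θ) returns a word w, add (y, sig(w)) to L
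5      compute M_1,...,M_{ν-1} on L by (1)
6      for each (y, A) in L such that yr is a dart and A ⊕ sig(yr) = S
7          for each k ≥ 2 such that M_k[(r, ∅), (y, A)] is finite
8              record a walk attaining this entry, followed by the dart yr
9  if any walk was recorded, return Y_W for a shortest recorded walk W
```

The algorithm never tests whether a walk is simple. Lemma 3 makes such a test unnecessary.

## 4 Correctness and Analysis

Among the optimal feasible sets, fix one with the most nodes. Call it $X^*$, and let $C=\vec\delta(X^*)$. Three elementary facts come first.

**Lemma 1.** *$C$ is a simple counterclockwise cycle of $G^*$. Moreover, let $Y\supseteq X^*$ avoid $t$ and contain a node outside $X^*$ that is adjacent to $X^*$. Then $c(\vec\delta(Y))>\mathrm{OPT}$.*

*Proof.* A component of $G-X^*$ not containing $t$ could be added to $X^*$ without adding darts to the cut. So $G-X^*$ is connected, and $C$ is a simple cycle with $X^*$ on its left and $t$ outside.

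Let $Y_0$ be the component of $G[Y]$ containing $X^*$. It is feasible and larger than $X^*$, so it is not optimal. Finally, $\vec\delta(Y_0)\subseteq\vec\delta(Y)$. ∎

**Lemma 2.** *For every closed walk $W$, we have $t\notin Y_W$ and $c(\vec\delta(Y_W))\le\mathrm{length}(W)$.*

*Proof.* The unbounded face has winding number zero. For a dart $d$, the winding number on its left minus that on its right equals the number of times $W$ uses $d$ minus the number of times it uses $\mathrm{rev}(d)$. This is positive for $d\in\vec\delta(Y_W)$, so $W$ uses every such dart. ∎

**Lemma 3.** *If $W$ is a triangulated closed walk and $\mathrm{sig}(W)=S$, then $Y_W$ is feasible.*

*Proof.* By induction, a triangulated $x$-to-$y$ walk together with the segment $yx$ is the sum of the counterclockwise boundaries of its triangles. So the winding number of $W$ about a generic point is the number of triangles containing that point. It is nonnegative everywhere and odd at each source. Hence $S\subseteq Y_W$.

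In the recursive definition, each triangle other than the topmost shares a side with its parent, and the two lie on opposite sides of it. Let $U$ be the union of the open triangles and the relative interiors of these shared sides. Then $U$ is open and connected, and $Y_W$ is exactly the set of faces that meet $U$. Any two such faces are joined by a curve in $U$ that avoids the nodes of $G^*$ and crosses its edges transversally. This curve traces a walk of $G$ within $Y_W$. ∎

### Correctness

The next lemma is the reason that a short list of labels suffices.

**Lemma 4.** *Let $r$ be the lowest node of $C$, and let $e$ be a dart of $C$ with head $y\ne r$. In the surface associated with $(r,e)$, the reduced word of $P=C[r,y]$ is right-short.*

*Proof.* Let $Q=C[y,r]$, and let $v$ be the face to the right of $e$. Then $v$ is outside $X^*$, is adjacent to $X^*$, and contains the triangular hole. Let $W$ be an $r$-to-$y$ walk in $G^*_r$ whose reduced word is right of that of $P$. We construct a walk that has the reduced word of $P$ and is strictly shorter than $W$.

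*Step 1: lift the outside of $C$.* Let $O$ be the part of the interior of $R$ that lies outside both $C$ and the closed triangle. All the other holes are inside $C$, so $O\subseteq\Sigma$. The cycle $C$ touches $\partial R$ only at $r$, and it touches the triangle only at $y$. Hence $O$ is an open disc. Its boundary, traced with $O$ on the left, consists of

1. $\partial R$, from $r$ to $r$;
2. $\mathrm{rev}(Q)$, from $r$ to $y$;
3. the clockwise boundary of the triangle, from $y$ to $y$;
4. $\mathrm{rev}(P)$, from $y$ to $r$.

Lift $O$ and this boundary to the universal cover, starting at $\tilde r$. Call the successive corners $\tilde r,\tilde r',\tilde y',\tilde y$. Curves 1 and 3 are not contractible in $\Sigma$, so $\tilde r\ne\tilde r'$ and $\tilde y\ne\tilde y'$. The lift is therefore an embedded closed disc $\Omega$. Two of its sides are disjoint paths: a lift $\tilde P$ of $P$ from $\tilde r$ to $\tilde y$, and a lift $\tilde Q$ of $Q$ from $\tilde y'$ to $\tilde r'$.

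*Step 2: the lift of $W$ crosses $\Omega$.* Let $\tilde W$ be the lift of $W$ from $\tilde r$. Let $\Delta$ be the union of a finite subtree of copies of $\Pi$ that includes every copy meeting $\Omega$ or $\tilde W$.

Sides 1 and 3 of $\Omega$ are disjoint counterclockwise arcs of $\partial\Delta$, so $\tilde r,\tilde r',\tilde y',\tilde y$ occur on $\partial\Delta$ in that order. These two arcs meet the lifted graph only at their ends. The last node of $\tilde W$ is a copy of $y$ that precedes $\tilde y$. It therefore lies on the arc from $\tilde r'$ to $\tilde y'$, possibly at $\tilde y'$.

The paths $\tilde P$ and $\tilde Q$ meet $\partial\Delta$ only at their ends. They divide $\Delta$ into three parts, with $\Omega$ in the middle. Since $\tilde W$ starts on $\tilde P$ and ends on or beyond $\tilde Q$, it meets $\tilde Q$. Let $\tilde q$ be its first node on $\tilde Q$, and let $\tilde p$ be its last node on $\tilde P$ before that. Between these two visits it runs in the interior of $\Omega$. Deleting cycles from this subwalk gives a simple path $\tilde E$ across $\Omega$ from $\tilde p$ to $\tilde q$. Let $E,p,q$ be the projections of $\tilde E,\tilde p,\tilde q$.

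*Step 3: the crossing is expensive.* The path $\tilde E$ splits $\Omega$ into two discs, and the one on its left contains side 3. The counterclockwise boundary of that disc projects to $E$, then $\mathrm{rev}(Q[y,q])$, then curve 3, then $\mathrm{rev}(P[p,y])$. Omitting curve 3 leaves a closed walk. Its winding number is $1$ on the projection of that disc and on the triangle, and $0$ elsewhere.

Adding this closed walk to $C$ and cancelling opposite darts gives
$$C'=P[r,p]\circ E\circ Q[q,r].$$
Thus $Y_{C'}\supseteq X^*\cup\{v\}$. By Lemmas 1 and 2, $\mathrm{length}(C')>\mathrm{length}(C)$. That is,
$$\mathrm{length}(E)>\mathrm{length}(P[p,y])+\mathrm{length}(Q[y,q])\ge\mathrm{length}(P[p,y]).$$

Now follow $\tilde W$ up to the chosen visit to $\tilde p$, and then follow $\tilde P$ to $\tilde y$. The discarded part of $\tilde W$ has length at least $\mathrm{length}(E)$, so the new walk is strictly shorter than $\tilde W$. It ends at $\tilde y$, so its projection has the reduced word of $P$. ∎

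**Lemma 5.** *Any set returned by Algorithm 1 is feasible. If $K\ge\mathrm{OPT}$, the algorithm returns an optimal set.*

*Proof.* By induction on $k$, a finite entry $M_k[(x,A),(y,B)]$ is the length of a triangulated $x$-to-$y$ walk with $k$ darts and signature $A\oplus B$. So every recorded walk is a triangulated closed walk with signature $S$. Lemma 3 gives feasibility.

Suppose $K\ge\mathrm{OPT}$. All source points are inside $C$, so the lowest node $r$ of $C$ is tried in Line 1. Let $y\ne r$ be a node of $C$, let $e$ be the dart of $C$ entering it, and let $w$ be the reduced word of $C[r,y]$. By Lemma 4, $w$ is right-short. Also $\mathrm{dist}(w)\le\mathrm{length}(C)\le K$. A segment crosses each slit at most once, so $w$ has at most $\nu(|S|+1)$ letters. Hence Line 4 adds the label $(y,\mathrm{sig}(C[r,y]))$.

Apply (1) to these labels along a triangulation of the polygon $C$. This shows that some recorded walk has length at most $\mathrm{length}(C)=\mathrm{OPT}$. By Lemma 2, the returned set is optimal. ∎

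### Efficient Implementation

We implement $\mathrm{Rightmost}$ by a weighted form of Benois's saturation method for free groups [1].

**Lemma 6.** *For fixed $r$ and $e$, the calls $\mathrm{Rightmost}(r,e,\theta)$ for $\theta=0,\dots,K$ can be carried out, with the stated guarantee, in $n^{O(1)}K$ total time.*

*Proof.* For this computation only, subdivide the edges of $G^*_r$ so that each crosses at most one slit. Assign the length of each dart to one of its pieces. Call a walk *trivial* if its reduced word is empty.

A walk is trivial exactly when it is empty, is a single dart with no letter, is a concatenation of two trivial walks with fewer darts, or has the form $d\circ W\circ d'$ with $W$ trivial and $d,d'$ carrying inverse letters. Let $D(a,b)$ be the minimum length of a trivial $a$-to-$b$ walk, with values above $K$ replaced by $\infty$. Initialize $D$ from the first two cases. Then repeatedly lower entries to enforce
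$$D(a,b)\le D(a,z)+D(z,b)$$
and, for darts $d=aa'$ and $d'=b'b$ with inverse letters,
$$D(a,b)\le\mathrm{length}(d)+D(a',b')+\mathrm{length}(d').$$
Each of the polynomially many entries decreases at most $K+1$ times, so this takes $n^{O(1)}K$ time.

Let $\ell_1\cdots\ell_j$ be a reduced word. A walk has this reduced word exactly when it has the form $W_0d_1W_1\cdots d_jW_j$, with every $W_i$ trivial and $d_i$ carrying $\ell_i$. Given a reduced word $u$, we can therefore test whether some $r$-to-$y$ walk of length at most $\theta$ has a reduced word that equals $u$, or one that begins with $u$. Each test is a shortest-path computation on pairs consisting of a node and a state. The state counts the letters of $u$ read so far. In the second test, once $u$ has been read, the state remembers the last letter and forbids its inverse. Trivial walks are single arcs with lengths given by $D$.

The procedure starts with $u$ empty. It scans the possible continuations of $u$ in the order of Section 2.2 and takes the first that passes its test. If this is the point $y$, it returns $u$. If it is a letter, it appends the letter and repeats. It fails if no continuation passes, or if $u$ exceeds $\nu(|S|+1)$ letters.

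Suppose $w$ is as in the guarantee and $u$ is a prefix of $w$. The continuation belonging to $w$ passes its test. An earlier one that passed would give a word $w'$ right of $w$ with $\mathrm{dist}(w')\le\theta=\mathrm{dist}(w)$, contradicting right-shortness. So the procedure spells out $w$. ∎

### Running-Time Analysis

*Proof of Theorem 1.* There are $O(n)$ choices of $r$. For each, the list $L$ has $O(nK)$ labels and is built in $n^{O(1)}K$ time. Evaluating (1) takes $O(\nu^2|L|^3)$ time. Thus Algorithm 1 runs in $n^{O(1)}K^3$ time.

Run it for $K=1,2,4,\dots$ until it returns a cut of capacity at most $K$. At that point $K\ge\mathrm{OPT}$, so the cut is optimal by Lemma 5. By the same lemma, this happens as soon as $K\ge\mathrm{OPT}$.

For the approximation, a run with $K=1$ handles the case $\mathrm{OPT}=0$. Otherwise let $m$ be the number of darts, and guess the largest capacity $\mu$ on $C$, so that $0<\mu\le\mathrm{OPT}$. Set $\eta=\varepsilon\mu/m$ and $c'(d)=\lceil c(d)/\eta\rceil$. Run Algorithm 1 with capacities $c'$ and $K=m\lceil m/\varepsilon\rceil$. For the correct guess, $c'(C)\le K$, so the returned set $X$ is optimal for $c'$. Hence
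$$c(\vec\delta(X))\le\eta\,c'(\vec\delta(X))\le\eta\,c'(C)\le\mathrm{OPT}+m\eta\le(1+\varepsilon)\mathrm{OPT}.$$
Return the best set found over the at most $m$ guesses. ∎

## 5 Hardness

Both hardness proofs reduce from vertex cover in planar graphs, which is NP-hard [11]. Let $H$ be a planar graph with $N$ vertices, none isolated. Draw it with straight edges and distinct horizontal coordinates.

Draw a left-to-right monotone polygonal curve, the *spine*, from a point $t'$ left of the drawing to a point $t$ right of it. The spine has $O(N)$ segments, passes just below each vertex, and crosses edges transversally. Join each vertex of $H$ to a new node on the spine by a short vertical edge, its *stub*.

Number the $O(N^2)$ crossings from $t'$ to $t$. Replace the $i$th crossing by a small *diamond*, a cycle $u_ia_iu_i'b_i$ with empty interior. The nodes $u_i,u_i'$ lie on the spine, with $u_i'$ nearer to $t$. The nodes $a_i,b_i$ lie on the crossed edge.

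The *spine nodes* are $t$, $t'$, the nodes $u_i,u_i'$, and the lower ends of the stubs. The *ports* are the vertices of $H$ and the nodes $a_i,b_i$. What remains of the edges of $H$ is a set of *pieces*, each joining two ports. Call the resulting plane graph $J$.

Place a source in every face of $J$, including the diamonds, and join it to every port on that face. Then delete the pieces. The result is the planar graph $G$. It has two properties that we use:

- The source inside the $i$th diamond is adjacent only to $a_i$ and $b_i$. So every feasible set contains at least one port of each diamond.
- No piece is a bridge of $J$. So each piece $pq$ leaves behind a face bounded by a 4-cycle $psqs'$, where $s$ and $s'$ are the sources on its two sides.

Call a feasible set *regular* if it contains no spine node and exactly one port of each diamond. The complement of a regular set is connected.

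**Lemma 7.** *A set $Z\subseteq V(H)$ is a vertex cover if and only if $Z=X\cap V(H)$ for some regular set $X$.*

*Proof.* Let $X$ be regular. Its cut is a simple dual cycle, so no face of $G$ has four cut edges. Hence every piece has an end in $X$. An edge of $H$ with $j$ crossings has $j+1$ disjoint pieces, and only $j$ of its diamond ports are in $X$. So one of its endpoints is in $X$.

Conversely, let $Z$ be a vertex cover. Put $Z$ and all sources in $X$. Traverse each edge of $H$ from an endpoint in $Z$, and at each diamond put the port on the far side in $X$. Every piece now has an end in $X$, and that end joins the sources on its two sides. Deleting all pieces from $J$ merges all faces other than the diamonds into one. So the sources of these faces lie in one component of $G[X]$. Each chosen port is adjacent to one of them, and each remaining source is adjacent to a chosen port. Thus $X$ is regular. ∎

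*Proof of Theorem 2.* The only sink is $t$. Define
$$k=\lceil1/\varepsilon\rceil,\qquad g_i=(N+1)(2k+2)^{i-1},\qquad \Lambda=\sum_i(2k+1)g_i.$$
In the $i$th diamond, give the darts $u_ia_i$, $u_ib_i$, $a_iu_i'$, $b_iu_i'$ capacity $(k+1)g_i$, and give their reverses capacity $kg_i$. All other capacities are symmetric. They are $\Lambda+N+1$ on spine edges outside the diamonds, $1$ on stubs, and $0$ on edges at sources. A regular set $X$ has cut capacity $\Lambda+|X\cap V(H)|$.

We claim that every feasible set $X$ of cut capacity at most $\Lambda+N$ is regular. Such a set cuts no spine edge outside the diamonds. Call diamond $i$ *bad* if $X$ contains $u_i$, or $u_i'$, or both ports. Suppose there is a bad diamond, and let $j$ be the largest index of one.

The node $u_j'$ is joined by uncut edges to $t$ or to $u_{j+1}$, so $u_j'\notin X$. Whether $X$ contains $u_j$ or both ports, each of the two directed paths from $u_j$ to $u_j'$ in the diamond has a dart leaving $X$. So diamond $j$ contributes at least $(2k+2)g_j$. Each later diamond $i$ contributes $(2k+1)g_i$. The total is at least
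$$\Lambda+g_j-\sum_{i<j}(2k+1)g_i=\Lambda+N+1,$$
a contradiction. Hence no diamond is bad. Every spine node is joined by uncut edges to $t$ or to some $u_i$, so $X$ is regular.

By Lemma 7, $\mathrm{OPT}-\Lambda$ is the minimum size of a vertex cover of $H$. The capacities have polynomially many bits, and $c(d)\le(1+\varepsilon)c(\mathrm{rev}(d))$ for every dart $d$. ∎

*Proof of Theorem 3.* Let the sinks be $t$ and $t'$. Let $B$ exceed the number of edges of $G$. Replace each stub by $B$ parallel paths of two edges, and give every edge unit capacity in both directions.

For any solution $X$, there is a simple $t'$-to-$t$ path outside $X$. This path avoids the sources, so it visits every spine node and one port of each diamond. Any stub midpoints in $X$ are therefore leaves of the subgraph induced by $X$, and removing them leaves a regular set. By Lemma 7, $Z=X\cap V(H)$ is a vertex cover, and the cut has capacity at least $B|Z|$.

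Conversely, Lemma 7 turns a vertex cover $Z$ into a solution that contains no midpoints and has capacity less than $B(|Z|+1)$. So the minimum size of a vertex cover is the optimal capacity divided by $B$, rounded down. ∎
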